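# The convex hull of bounded bilinear terms with a common variable: a compact semidefinite description and an exponential lower bound for small cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of a bilinear term $xy=z$ with bounds on all three variables can be described with a few second-order cones. In this paper, we study $n$ such terms, $xy_i=z_i$, that share a positive variable $x$ and have nonnegative bounds. We first describe their joint convex hull exactly, using at most $2n+1$ linear matrix inequalities of order at most $2n+2$ and $O(n^3)$ linear constraints. We then show that large matrices cannot be avoided. Assume that the bounds on $x$ are tight, that one product has a nonzero bound not implied by the bounds on its factors, and that no other product is determined by $x$. Then every exact extended formulation with matrix inequalities of orders $p_1,\dots,p_N\ge 2$, and any number of linear constraints, satisfies $\sum_r 2^{p_r-2}\ge 2^{n-1}$. Likewise, a formulation with three-dimensional second-order, power or exponential cones needs at least $2^{n-1}$ of them. For an explicit family of instances, the inequality is also sufficient, and so determines exactly which lists of matrix orders can describe the convex hull.

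## 1 Introduction

Factorable relaxations treat the products in a nonconvex program one at a time. For the term $xy=z$ over a rectangle, the inequalities of McCormick [17] give the convex hull [1]. When $z$ has bounds of its own, the convex hull is in general no longer polyhedral. Belotti et al. [5] describe it with infinitely many linear inequalities. Nguyen, Richard and Tawarmalani [18] use lifting and projection to obtain a closed-form description, which also covers the terms $xy^b=z$ with $b\ge1$. Anstreicher et al. [2] show that three second-order cone constraints, each applied over part of the domain, suffice in the bilinear case. Santana and Dey [21] prove that the convex hull of any single quadratic constraint over a polytope is second-order cone representable.

All of these results concern one constraint. In most models, however, a variable occurs in several products. For instance, a splitter sends the same fraction $x$ of each of $n$ component flows $y_i$ to an outlet, where the resulting flows $z_i$ are limited. In this paper, we study the set

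$$S=\Big\{(x,y,z)\in[l_0,u_0]\times[l,u]\times[L,U]\ \Big|\ xy_i=z_i,\ i=1,\dots,n\Big\},$$

where $0<l_0<u_0$, and where $l,u,L,U\in\mathbb R^n$ satisfy $0\le l\le u$ and $0\le L\le U$.

If the bounds on $z$ are redundant, the McCormick inequalities of the individual terms describe $\operatorname{conv}(S)$; see [20]. Bounding one product is enough to destroy this property. Let $n=2$, $x\in[1,2]$, $y_1\in[0,1]$, $z_1\in[0,2]$, $y_2\in[\frac12,1]$ and $z_2=1$. Consider the point with $x=\frac32$, $y=(\frac12,\frac23)$ and $z=(1,1)$. It satisfies the second equation. It also lies in the convex hull of the first, since $(x,y_1,z_1)$ is the midpoint of $(1,0,0)$ and $(2,1,2)$. However, $1/x$ is strictly convex, so a convex combination of points of $S$ with $x=\frac32$ and $y_2=\frac23$ can only use points with $x=\frac32$. Such a combination has $z_1=\frac32y_1$, and our point does not.

Sets related to $S$ have received attention. Oh and Yang [19] give the vertices and facets of the polytope that arises from upper bounds on bilinear terms with a common variable. Dey et al. [9] convexify rank-one matrices under certain linear side constraints. The set $S$ consists of the rank-one matrices with rows $(1,y)$ and $(x,z)$ in which every entry is bounded. For sparse box-constrained quadratic programs, Dey and Khajavirad [8] give second-order cone formulations whose size can be exponential, and Khajavirad [14] gives semidefinite ones. Burer and Natarajan [7] study when a matrix inequality together with products of bound factors is exact for submodular quadratics. We are not aware of an earlier polynomial-size description of $\operatorname{conv}(S)$.

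We prove three results.

- The set $\operatorname{conv}(S)$ has an explicit semidefinite formulation of polynomial size (Theorem 3.3).
- Suppose that the bounds on $x$ are tight, that one product has a nonzero bound not implied by the bounds on its factors, and that no other product is determined by $x$. Then the orders $p_r\ge2$ of the matrix inequalities in any exact formulation satisfy $\sum_r2^{p_r-2}\ge2^{n-1}$, however many variables and linear constraints it uses (Theorem 4.3). Three-dimensional second-order, power and exponential cones each contribute one to this sum.
- For an explicit instance with $n$ terms, the same inequality is sufficient for a formulation to exist (Theorem 4.6).

These results are of interest for several reasons. First, they settle how the second-order cone descriptions of a single bounded product scale. Such descriptions exist for $S$, but under the above assumptions they are exponentially large, both in the original space and in any extended space.

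Second, this growth does not come from computational hardness. When $x$ is fixed, the minimum of a linear function over $S$ is the lifting function of [18]. Here it has at most $3n+1$ pieces, each of the form $c_0+c_1x+c_2/x$, and is easy to minimize. In contrast, the exponential bound of Fawzi and Parrilo [12] for small matrix inequalities concerns the correlation polytope, which has no compact semidefinite formulation at all [15].

Third, the trade-off between the order and the number of the matrices is determined exactly. The obstructions of Fawzi [11], Averkov [3] and Saunderson [22] show that certain sets have no formulation with small cones. They do not count the cones when a formulation exists.

In Section 2, we collect notation and three elementary lemmas. In Section 3, we decompose every valid inequality of $S$ into squares and products of bound factors, and we deduce the semidefinite formulation. In Section 4, we prove the lower bound and its tightness. We discuss limitations and open questions in Section 5.

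## 2 Preliminary results

For $i=1,\dots,n$, define

$$g_i(x)=\max\{L_i,l_ix\},\qquad h_i(x)=\min\{U_i,u_ix\},\qquad w_i(x)=h_i(x)-g_i(x).$$

A point with $x\in[l_0,u_0]$ belongs to $S$ if and only if $g_i(x)\le z_i\le h_i(x)$ and $y_i=z_i/x$ for all $i$. We assume throughout that the bounds on $x$ are tight:

(A1) $w_i(x)\ge0$ for all $i$ and all $x\in[l_0,u_0]$.

Since each $w_i$ is concave, the feasible values of $x$ form an interval, which we may substitute for $[l_0,u_0]$. If this interval has at most one point, then $S$ is a polytope described by $O(n)$ constraints. Assumption (A1) therefore excludes only trivial cases.

For $\theta\in\{0,1\}^n$, let $P(x,\theta)$ be the point of $S$ with

$$z_i=g_i(x)+\theta_iw_i(x),\qquad y_i=z_i/x.$$

For fixed $x$, the slice of $S$ is an affine image of a box. Hence $\operatorname{conv}(S)$ is the convex hull of the points $P(x,\theta)$.

The following identity is used for both the formulation and the lower bound.

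**Lemma 2.1.** *For $s,d_1,\dots,d_m\in\mathbb R$ and $\theta\in\{0,1\}^m$,*

$$\Big(s+\sum_id_i\theta_i\Big)^2+2\sum_{i<j}d_id_j\,\theta_i(1-\theta_j)=s^2+\sum_id_i\theta_i\Big(2s+d_i+2\sum_{j>i}d_j\Big).\tag{1}$$

*Proof.* Expand the square and use $\theta_i^2=\theta_i$. The products $\theta_i\theta_j$ cancel. $\square$

The left-hand side of (1) is thus affine in $\theta$. It reduces to its first term when $\theta_1\le\dots\le\theta_m$.

A *chain* is a set of $m+1$ points of $\{0,1\}^m$ obtained from the origin by raising one coordinate at a time. Its points are affinely independent, and the convex hulls of the chains cover $[0,1]^m$. For a function $G$ on $\{0,1\}^m$ and a chain $\pi$, let $G_\pi$ be the affine function that agrees with $G$ on $\pi$. These functions are the pieces of the Lovász extension of $G$ [16].

**Lemma 2.2.** *Let $M$ be affine, with $M\le G$ on $\{0,1\}^m$. Then some convex combination $\bar G$ of the functions $G_\pi$ satisfies $M\le\bar G$ on $[0,1]^m$.*

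*Proof.* We have $M\le G_\pi$ on $\operatorname{conv}(\pi)$. Therefore $\max_\pi(G_\pi-M)\ge0$ on $[0,1]^m$. The claim follows from the minimax theorem. $\square$

We next specify the formulations that we allow. A *conic formulation* of a convex set $X$ is a representation

$$X=\{\Pi(\xi)\mid \xi\in\mathbb R^q,\ A_r(\xi)\in K_r,\ r=1,\dots,N\},\tag{2}$$

where $\Pi$ and the $A_r$ are affine maps with arbitrary real coefficients. Each $K_r$ is either the cone of real symmetric positive semidefinite $p_r\times p_r$ matrices, or a closed, pointed, definable convex cone in $\mathbb R^{p_r+1}$. We call $p_r$ the *order* of $K_r$.

Here, *definable* means definable in the real field with exponentiation. This includes all semialgebraic cones, the exponential cone, and power cones with real exponents. A linear inequality is a matrix inequality of order one, and three-dimensional cones have order two.

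The real exponential field is o-minimal [25]. We use two standard consequences; see [10, Chapters 6 and 7]. First, a definable family of nonempty sets has a definable selection. Second, given a definable map on an interval, one can remove finitely many points so that, on each remaining subinterval, the map is $C^2$ and is either identically zero or nowhere zero.

The next lemma is a form of the factorization theorem of Gouveia et al. [13].

**Lemma 2.3.** *Let $X$ be a nonempty compact convex set. Any formulation (2) can be modified, without adding cones or increasing their orders, so that the following holds for some constant $\Gamma$. For every affine function $f$ with $\min_Xf=0$, there are elements $Y_r$ of the dual cones $K_r^*$ such that $\|Y_r\|\le\Gamma\max_Xf$ and*

$$f(\Pi(\xi))=\sum_r\langle Y_r,A_r(\xi)\rangle\quad\text{for all }\xi.\tag{3}$$

*Proof.* Restrict $\xi$ to the affine hull of the feasible region, and choose $\xi^0$ in the relative interior of this region. Replace $K_r$ by its face that contains $A_r(\xi^0)$ in its relative interior, viewed in its own linear span. This face contains the image of the entire feasible region. A face of a positive semidefinite cone is isomorphic to a positive semidefinite cone of no larger order. A face of a definable cone is its intersection with a subspace, and is therefore definable.

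The new formulation is strictly feasible, so conic duality [6] gives (3). At $\xi^0$, each term of (3) lies between $0$ and $\max_Xf$. Since $A_r(\xi^0)$ is interior to $K_r$, this bounds $Y_r$. $\square$

## 3 A semidefinite description of $\operatorname{conv}(S)$

A *cell* is a set $D=[a,b]\times C$ with the following properties: $l_0\le a<b\le u_0$, all functions $g_i$ and $h_i$ are affine on $[a,b]$, and $C$ is a subcube of $\{0,1\}^n$, obtained by fixing some coordinates. The other coordinates are *free*. On $D$, we write

$$\lambda=x-a,\qquad\mu=b-x.$$

A *bound product* is one of $\lambda^2$, $\lambda\mu$ and $\mu^2$, multiplied by at most two factors of the form $\theta_i$ or $1-\theta_i$.

Let $v$ be the vector whose entries are $\lambda$, $\mu$, the functions $\lambda\theta_i$ for all free $i$, and the functions $\mu\theta_i$ for those free $i$ with $w_i(a)>0$. If $D$ has $k$ free coordinates, then $v$ has at most $2k+2$ entries. It has exactly $k+2$ entries when $w_i(a)=0$ for all free $i$.

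### 3.1 Decomposition of valid inequalities

**Proposition 3.1.** *Let $f$ be an affine function that is nonnegative on $S$, and let $D$ be a cell. On $D$, the function $F(x,\theta)=x\,f(P(x,\theta))$ is a nonnegative combination of bound products and of squares of linear combinations of the entries of $v$.*

*Proof.* Write $f=\delta+\gamma x+\sum_i(\alpha_iy_i+\beta_iz_i)$. Then

$$F(x,\theta)=\delta x+\gamma x^2+\sum_i(\alpha_i+\beta_ix)\big(g_i(x)+\theta_iw_i(x)\big).$$

This function is nonnegative on $D$, quadratic in $x$, and affine in $\theta$.

We first remove the free coordinates $i$ for which $\alpha_i+\beta_ix$ does not change sign on $[a,b]$. If it is nonnegative, write

$$F=F|_{\theta_i=0}+\theta_i\,w_i(x)(\alpha_i+\beta_ix).$$

An affine function that is nonnegative on $[a,b]$ is a nonnegative combination of $\lambda$ and $\mu$. The last term is therefore a nonnegative combination of bound products, and it suffices to treat $F|_{\theta_i=0}$. If $\alpha_i+\beta_ix$ is nonpositive, we fix $\theta_i=1$ in the same way.

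For each remaining free coordinate, $\alpha_i+\beta_ix$ has opposite signs at $a$ and $b$. Replacing $\theta_i$ by $1-\theta_i$ changes neither the set of bound products nor the span of the entries of $v$. We may thus assume that the coefficient of $\theta_i$ in $F$ is nonnegative at $x=a$ and nonpositive at $x=b$.

Since $\lambda^2,\lambda\mu,\mu^2$ form a basis of the quadratics in $x$, we can write

$$F=\mu^2F_a(\theta)-2\lambda\mu\,M(\theta)+\lambda^2F_b(\theta),$$

where $F_a$, $M$ and $F_b$ are affine. The function $F_a=F(a,\cdot)/(b-a)^2$ is nonnegative and nondecreasing. The function $F_b=F(b,\cdot)/(b-a)^2$ is nonnegative and nonincreasing. By homogeneity, the above expression is nonnegative for all $\lambda,\mu\ge0$. Hence

$$M\le G:=\sqrt{F_aF_b}.$$

Let $\bar G=\sum_\pi\omega_\pi G_\pi$ be given by Lemma 2.2. Then

$$F=\sum_\pi\omega_\pi F^\pi+2\lambda\mu\,(\bar G-M),\qquad F^\pi:=\mu^2F_a-2\lambda\mu\,G_\pi+\lambda^2F_b.$$

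The affine function $\bar G-M$ is nonnegative on the cube, so it is a nonnegative combination of $1$, $\theta_i$ and $1-\theta_i$. It remains to decompose $F^\pi$.

Number the free coordinates so that $\pi$ consists of the nondecreasing binary vectors. On $\pi$, we have

$$F^\pi=\big(\mu\sqrt{F_a}-\lambda\sqrt{F_b}\big)^2.$$

Let $s+\sum_id_i\theta_i$ be the affine function of $\theta$ that agrees with $\mu\sqrt{F_a}-\lambda\sqrt{F_b}$ on $\pi$. By the monotonicity of $F_a$ and $F_b$, each $d_i$ is a nonnegative combination of $\lambda$ and $\mu$. If $w_i(a)=0$, then $F_a$ does not depend on $\theta_i$, and $d_i$ is a multiple of $\lambda$. Therefore $s+\sum_id_i\theta_i$ is a linear combination of the entries of $v$.

Finally,

$$F^\pi=\Big(s+\sum_id_i\theta_i\Big)^2+2\sum_{i<j}d_id_j\,\theta_i(1-\theta_j).$$

Indeed, both sides are affine in $\theta$ by Lemma 2.1, and they agree on $\pi$. The last sum is a nonnegative combination of bound products. $\square$

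### 3.2 Linearization

We now linearize these products and squares, as in the reformulation-linearization technique [24], and combine the cells as in disjunctive programming [4].

Let $V(D)$ be the space of functions on $D$ given by polynomials of degree at most two in $x$ and of total degree at most two in $\theta$. It has dimension $O(n^2)$. It contains $x$, the bound products, and the entries of $vv^{\mathsf T}$ and of $xP(x,\theta)$. A linear functional $\mathcal L$ on $V(D)$ is specified by one real variable for each basis element. We apply it entrywise to vectors and matrices.

**Proposition 3.2.** *Let $\mathcal D$ be a finite family of cells such that the points $P(x,\theta)$, with $(x,\theta)$ in their union, have convex hull $\operatorname{conv}(S)$. Then $\operatorname{conv}(S)$ is the set of points $\sum_{D\in\mathcal D}\mathcal L_D[xP]$, where the linear functionals $\mathcal L_D$ on $V(D)$ satisfy*

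$$\sum_{D\in\mathcal D}\mathcal L_D[x]=1,\qquad\mathcal L_D[vv^{\mathsf T}]\succeq0,\qquad\mathcal L_D[\phi]\ge0\ \text{ for every bound product }\phi.\tag{4}$$

*Proof.* The set described is convex. Given $(\bar x,\bar\theta)\in D$, let $\mathcal L_D$ be evaluation at this point divided by $\bar x$, and let the other functionals be zero. This choice satisfies (4) and yields $P(\bar x,\bar\theta)$. Hence the set contains $\operatorname{conv}(S)$.

Conversely, assume that (4) holds, and let $f$ be affine and nonnegative on $S$. Then

$$f\Big(\sum_D\mathcal L_D[xP]\Big)=\sum_D\mathcal L_D\big[x\,f(P)\big]\ge0,$$

where the equality uses the first constraint of (4) and the inequality uses Proposition 3.1. Since $\operatorname{conv}(S)$ is closed, it contains the point. $\square$

Each $g_i$ and each $h_i$ has at most one breakpoint. These breakpoints cut $[l_0,u_0]$ into at most $2n+1$ intervals. Taking $C=\{0,1\}^n$ over each of them gives our first main result.

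**Theorem 3.3.** *The set $\operatorname{conv}(S)$ has a formulation with at most $2n+1$ linear matrix inequalities, each of order at most $2n+2$, and with $O(n^3)$ variables and linear constraints. If the bounds are rational, the formulation is rational and can be written down in polynomial time.* $\square$

At the other extreme, we may take every subcube $C$ to be a single point. Proposition 3.2 then gives a formulation with at most $(2n+1)2^n$ matrix inequalities of order two, that is, with this many three-dimensional second-order cones.

We end this section with an instance that we use again in Section 4.2.

**Example 3.4.** Let $n\ge2$, and let $T$ be the instance of $S$ with

$$x\in[1,2],\qquad y\in[\tfrac12,1]^n,\qquad z_i\in[1,2]\ \ (i<n),\qquad z_n=1.$$

Here $g_i=1$ for all $i$, $w_i=x-1=\lambda$ for $i<n$, and $w_n=0$. The single cell $[1,2]\times(\{0,1\}^{n-1}\times\{0\})$ suffices, and its vector $v$ has $n+1$ entries. The proof of Proposition 3.1 now uses only bound products that are divisible by $\lambda$. Those with two factors in $\theta$ are divisible by $\lambda^2$.

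The linearizations of $1$, $\lambda$, $\lambda^2$, $\lambda\theta_i$ and $\lambda^2\theta_i$ are, respectively,

$$y_n,\qquad t_0=1-y_n,\qquad q_0=x+y_n-2,\qquad t_i=y_i-y_n,\qquad q_i=z_i-1-t_i.$$

Let $t=(t_1,\dots,t_{n-1})$ and $q=(q_1,\dots,q_{n-1})$. Then $\operatorname{conv}(T)$ consists of the points with $z_n=1$ for which some symmetric matrix $Q$ satisfies, for all $i,j\in\{1,\dots,n-1\}$,

$$\begin{pmatrix}y_n&t_0&t^{\mathsf T}\\t_0&q_0&q^{\mathsf T}\\t&q&Q\end{pmatrix}\succeq0,\qquad Q_{ii}=q_i,\qquad0\le t_i-q_i\le t_0-q_0,$$

$$\max\{0,\,q_i+q_j-q_0\}\le Q_{ij}\le\min\{q_i,q_j\}.$$

## 4 The size of conic descriptions of $\operatorname{conv}(S)$

In addition to (A1), we make the following assumptions in this section:

(B1) $L_n>l_0l_n$ or $0<U_n<u_0u_n$,

(B2) $w_i$ is not identically zero on $[l_0,u_0]$, for $i=1,\dots,n-1$.

If no numbering of the terms satisfies (B1), then every bound on $z$ either is redundant or fixes some $y_i$ at zero. In that case, the McCormick inequalities describe $\operatorname{conv}(S)$ once these variables are fixed. Assumption (B2) states that $z_1,\dots,z_{n-1}$ are not determined by $x$. It holds whenever $l_i<u_i$ and $L_i<U_i$ for all $i<n$.

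### 4.1 The lower bound

Let $m=n-1$. By (B1), there is a positive constant $c\in\{L_n,U_n\}$ such that $z_n=c$ is feasible for all $x$ near one end of $[l_0,u_0]$. Let $S'=S\cap\{z_n=c\}$. Since $c$ is a bound on $z_n$, we have

$$\operatorname{conv}(S')=\operatorname{conv}(S)\cap\{z_n=c\}.$$

Fix an open interval $I\subseteq[l_0,u_0]$ on which $z_n=c$ is feasible and all functions $g_i$ and $h_i$ are affine. By (B2) and concavity, $w_1,\dots,w_m$ are positive on $I$. In this subsection, $\theta$ ranges over $\{0,1\}^m$, and $P(x,\theta)$ denotes the corresponding point of $S'$.

The set $S'$ contains the $2^m$ arcs $x\mapsto P(x,\theta)$. We will assign each arc to a cone that contributes to its curvature, and show that a cone of order $p$ receives at most $2^{p-2}$ arcs. To this end, we first construct valid inequalities that touch one arc and nearly touch all the others.

**Lemma 4.1.** *Fix $\tau\in I$ and $\sigma\in\{0,1\}^m$. For $\eta\in(0,1]$, there are affine functions $f_{\sigma,\eta}$, nonnegative on $S'$ and with coefficients bounded uniformly in $\eta$, such that:*

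*(i) $f_{\sigma,\eta}(P(x,\sigma))=(x-\tau)^2/x$ for $x\in I$;*

*(ii) if $j$ is the first index at which $\theta$ differs from $\sigma$, then $f_{\sigma,\eta}(P(\tau+\eta^j,\theta))=O(\eta^{2j+1})$ as $\eta\to0$.*

*Proof.* Let $\bar g_i$, $\bar h_i$ and $\bar w_i$ be the affine functions that agree with $g_i$, $h_i$ and $w_i$ on $I$. Since $g_i$ is convex and $h_i$ is concave, $\bar g_i\le g_i\le h_i\le\bar h_i$ on $[l_0,u_0]$. Thus $\bar w_i\ge0$ there, and every point of $S'$ has $z_i=\bar g_i(x)+\theta_i\bar w_i(x)$ for some $\theta\in[0,1]^m$.

Set $\delta_i=\theta_i$ if $\sigma_i=0$, and $\delta_i=1-\theta_i$ otherwise. Define

$$s=\tau-x,\qquad d_i=\eta^i\,\frac{\bar w_i(x)}{\bar w_i(\tau)},\qquad F=s^2+\sum_id_i\delta_i\Big(2s+d_i+2\sum_{j>i}d_j\Big).$$

The product $\bar w_i(x)\delta_i$ equals $z_i-\bar g_i(x)$ or $\bar h_i(x)-z_i$. It follows that $F/x$ is a linear combination of $1$, $x$, $1/x$, $z_i$ and $z_i/x$, with coefficients that are polynomials in $\eta$. On $S'$, we have $1/x=y_n/c$ and $z_i/x=y_i$. Hence $F/x$ is the restriction to $S'$ of an affine function, which we call $f_{\sigma,\eta}$.

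For binary $\theta$, Lemma 2.1 gives

$$F=\Big(s+\sum_id_i\delta_i\Big)^2+2\sum_{i<j}d_id_j\,\delta_i(1-\delta_j)\ge0.\tag{5}$$

Since $F$ is affine in $\theta$, it is nonnegative for all $\theta\in[0,1]^m$. Therefore $f_{\sigma,\eta}\ge0$ on $S'$.

Part (i) follows by setting $\delta=0$. In part (ii), we have $\delta_i=0$ for $i<j$, $\delta_j=1$, $s=-\eta^j$ and $d_j=\eta^j+O(\eta^{2j})$. The square in (5) is then $O(\eta^{2j+2})$, and the remaining sum is $O(\eta^{2j+1})$. $\square$

The counting rests on the following lemma from linear algebra.

**Lemma 4.2.** *Let $J\subseteq\{0,1\}^m$ be nonempty. For each $\theta\in J$, let $v_\theta,v'_\theta\in\mathbb R^p$ with $v_\theta\ne0$. Suppose that, for each $\sigma\in J$, there are vectors $b_\sigma(\eta)\in\mathbb R^p$, defined along a sequence $\eta\downarrow0$ and converging to a vector $b_\sigma$, such that:*

*(i) $\langle b_\sigma(\eta),v_\sigma\rangle=0$ and $\langle b_\sigma,v'_\sigma\rangle\ne0$;*

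*(ii) $\langle b_\sigma(\eta),v_\theta\rangle=-\eta^j\big(\langle b_\sigma,v'_\theta\rangle+o(1)\big)$ whenever $\theta\in J$ first differs from $\sigma$ at index $j$.*

*Then $p\ge2$ and $|J|\le2^{p-2}$.*

*Proof.* Define the matrix $\Omega$ by $\Omega_{\sigma\theta}=\langle b_\sigma,v'_\theta\rangle$. For nonempty $H\subseteq J$, let $e(H)$ be the rank of $\Omega_{H\times H}$, and let $d(H)$ be the dimension of the span of $\{v_\theta\mid\theta\in H\}$. Both numbers are positive, and both are nondecreasing in $H$. We prove by induction on $|H|$ that

$$|H|\le e(H)\,2^{d(H)-1}.\tag{6}$$

This is clear when $|H|=1$. Otherwise, let $j$ be the first coordinate that is not constant on $H$. Split $H$ into $H_0$ and $H_1$ according to this coordinate. There are two cases.

**Case 1: $\Omega_{H_0\times H_1}=0$ or $\Omega_{H_1\times H_0}=0$.** The matrix $\Omega_{H\times H}$ is block triangular, so $e(H)\ge e(H_0)+e(H_1)$. Adding (6) for $H_0$ and $H_1$ gives (6) for $H$.

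**Case 2: both blocks are nonzero.** Choose $\sigma\in H_0$ and $\theta\in H_1$ with $\Omega_{\sigma\theta}\ne0$. Every element of $H_0$ agrees with $\sigma$ in its first $j$ coordinates. By (i) and (ii), $\langle b_\sigma(\eta),v\rangle=O(\eta^{j+1})$ for every fixed $v$ in the span of $\{v_{\theta'}\mid\theta'\in H_0\}$. On the other hand,

$$\eta^{-j}\langle b_\sigma(\eta),v_\theta\rangle\to-\Omega_{\sigma\theta}\ne0.$$

Therefore $v_\theta$ is outside this span, and $d(H_0)\le d(H)-1$. By symmetry, $d(H_1)\le d(H)-1$. Each of $H_0$ and $H_1$ thus has at most $e(H)2^{d(H)-2}$ elements, which gives (6).

Finally, letting $\eta\to0$ in (i) and (ii) shows that every $b_\sigma$ is orthogonal to every $v_\theta$. Hence $e(J)+d(J)\le p$. Since $e\le2^{e-1}$ for every positive integer $e$, inequality (6) gives $|J|\le2^{p-2}$. $\square$

We now apply Lemma 4.2 to each cone of a formulation. Taking matrix square roots and working at a generic point are devices that Scheiderer [23] used to prove that certain sets have no semidefinite formulation.

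**Theorem 4.3.** *Under Assumptions (A1), (B1) and (B2), the orders of the cones in every conic formulation of $\operatorname{conv}(S)$ satisfy*

$$\sum_{r:\,p_r\ge2}2^{p_r-2}\ \ge\ 2^{n-1}.\tag{7}$$

*Proof.* Adding the equation $z_n=c$ gives a formulation of $\operatorname{conv}(S')$. We modify it as in Lemma 2.3. Neither operation increases the left-hand side of (7). Below, primes denote derivatives with respect to $x$.

**Step 1: choice of $\tau$.** For each $\theta$, choose a definable map $x\mapsto\xi(x,\theta)$ on $I$ such that $\xi(x,\theta)$ is feasible and $\Pi(\xi(x,\theta))=P(x,\theta)$. Let $W_r(x,\theta)=A_r(\xi(x,\theta))$. We associate with each cone a matrix $\Phi_r(x,\theta)$ that has $p_r$ columns.

- If $K_r$ is a positive semidefinite cone, let $\Phi_r=W_r^{1/2}$.
- Otherwise, fix a linear functional $e_r$ that is positive on $K_r\setminus\{0\}$. Let $\bar W_r=W_r/e_r(W_r)$, with $\bar W_r=0$ when $W_r=0$. Outside a finite set, the derivative $\bar W_r'$ exists and lies in $\ker e_r$. We identify this subspace isometrically with $\mathbb R^{p_r}$, and let $\Phi_r$ be $\bar W_r'$ written as a row.

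These finitely many maps are definable. We can therefore choose $\tau\in I$ and $\epsilon>0$ such that, on a neighborhood of $[\tau-2\epsilon,\tau+2\epsilon]$, each of them is $C^2$ and is either identically zero or nowhere zero.

**Step 2: assigning arcs to cones.** Fix $\sigma$, and abbreviate $f_{\sigma,\eta}(P(x,\theta))$ by $f(x,\theta)$. We claim that there are an index $r$, a constant $\Gamma'$, and vectors $b_\sigma(\eta)\to b_\sigma$ in $\mathbb R^{p_r}$, defined along a sequence $\eta\downarrow0$, such that

$$\|\Phi_r(x,\theta)\,b_\sigma(\eta)\|^2\le\Gamma' f(x,\theta)\quad\text{for all }\theta\text{ and all }|x-\tau|\le\epsilon,\tag{8}$$

$$\Phi_r'(\tau,\sigma)\,b_\sigma\ne0.\tag{9}$$

By Lemmas 2.3 and 4.1, we have $f=\sum_r\varphi_r$, where $\varphi_r=\langle Y_r,W_r\rangle\ge0$ and the $Y_r$ are bounded uniformly in $\eta$. Each $\varphi_r$ vanishes at $(\tau,\sigma)$, and $\sum_r\varphi_r''(\tau,\sigma)=2/\tau$. Along a subsequence, one fixed index $r$ therefore satisfies

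$$\varphi_r''(\tau,\sigma)\ge\frac{2}{\tau N}.\tag{10}$$

Assume first that $K_r$ is a positive semidefinite cone. Write $Y_r=\sum_{k=1}^{p_r}\beta_k\beta_k^{\mathsf T}$, so that $\varphi_r=\sum_k\|\Phi_r\beta_k\|^2$. Every $\beta_k$ satisfies (8) with $\Gamma'=1$. Since $\Phi_r(\tau,\sigma)\beta_k=0$, we have

$$\varphi_r''(\tau,\sigma)=2\sum_k\|\Phi_r'(\tau,\sigma)\beta_k\|^2.$$

Let $b_\sigma(\eta)$ be a vector $\beta_k$ that gives the largest term. These vectors are bounded, so a subsequence converges. Its limit satisfies (9) because of (10).

Assume next that $K_r$ is of the second kind. Let $\psi=\langle Y_r,\bar W_r\rangle$, and let $b_\sigma(\eta)$ be the orthogonal projection of $Y_r$ onto $\ker e_r$. Then $\psi'=\Phi_rb_\sigma(\eta)$ and $\varphi_r=e_r(W_r)\psi$. By the choice of $\tau$, there is a constant $B>0$, independent of $\eta$, such that

$$0\le\psi\le B,\qquad\psi\le Bf,\qquad|\psi''|\le B$$

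for $|x-\tau|\le2\epsilon$. Let $|x-\tau|\le\epsilon$ and $0<t\le\epsilon$. Taylor's theorem and the inequalities $\psi(x\pm t,\theta)\ge0$ give

$$|\psi'(x,\theta)|\le\frac{\psi(x,\theta)}{t}+\frac{Bt}{2}.$$

Taking $t=\epsilon\sqrt{\psi(x,\theta)/B}$, or letting $t\to0$ when $\psi(x,\theta)=0$, proves (8). At $(\tau,\sigma)$, we have $\psi=\psi'=0$, so $\varphi_r''=e_r(W_r)\,\Phi_r'b_\sigma(\eta)$. After passing to a convergent subsequence, (10) again gives (9). This proves the claim.

**Step 3: counting.** Let $J_r$ be the set of vectors $\sigma$ assigned to cone $r$ in Step 2, and assume that it is nonempty. For $\sigma\in J_r$, condition (9) shows that $\Phi_r(\cdot,\sigma)$ is not identically zero near $\tau$. Hence $\Phi_r(\tau,\sigma)\ne0$. By avoiding finitely many proper subspaces, we can choose a row vector $\rho$ such that $\rho\,\Phi_r(\tau,\sigma)\ne0$ and $\rho\,\Phi_r'(\tau,\sigma)b_\sigma\ne0$ for all $\sigma\in J_r$. Set

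$$v_\theta=\rho\,\Phi_r(\tau,\theta),\qquad v'_\theta=\rho\,\Phi_r'(\tau,\theta).$$

Condition (i) of Lemma 4.2 holds by the choice of $\rho$ and by (8), since $f(\tau,\sigma)=0$.

Suppose that $\theta$ first differs from $\sigma$ at index $j$. By (8) and Lemma 4.1(ii),

$$\rho\,\Phi_r(\tau+\eta^j,\theta)\,b_\sigma(\eta)=O(\eta^{j+1/2}).$$

Since $\rho\,\Phi_r(\tau+\eta^j,\theta)=v_\theta+\eta^jv'_\theta+o(\eta^j)$, condition (ii) of Lemma 4.2 holds as well.

We conclude that $p_r\ge2$ and $|J_r|\le2^{p_r-2}$. The sets $J_r$ partition $\{0,1\}^{n-1}$, and (7) follows. $\square$

### 4.2 Consequences and tightness

**Corollary 4.4.** *Under Assumptions (A1), (B1) and (B2):*

*(i) every conic formulation of $\operatorname{conv}(S)$ whose cones have order at most $p$ uses at least $2^{n+1-p}$ cones of order two or more;*

*(ii) every formulation with linear constraints and second-order cones of dimensions $k_r\ge3$ satisfies $\sum_r(k_r-2)\ge2^{n-1}$.*

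*Proof.* Part (i) is immediate from (7). For (ii), a second-order cone of dimension $k$ can be expressed with $k-2$ three-dimensional ones by nesting norms. $\square$

Together with the observation after Theorem 3.3, this places the least number of three-dimensional second-order cones between $2^{n-1}$ and $(2n+1)2^n$.

The bound also applies to descriptions like that of [2], in which each conic constraint is imposed over its own polyhedral region. Disjunctive programming turns such a description into a conic formulation with one cone for each pair of a region and a constraint imposed there.

The same obstruction occurs in box-constrained quadratic programming. In particular, exponential growth of second-order cone formulations, as found in [8], is unavoidable even for a star with one squared variable.

**Corollary 4.5.** *Every conic formulation of $\operatorname{conv}\{(t,t^2,y,ty)\mid t\in[0,1],\ y\in[0,1]^{n-1}\}$ satisfies (7).*

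*Proof.* After an affine change of variables, we may assume that $t\in[\frac12,1]$. Consider the instance of $S$ with $x\in[1,2]$, $y_n\in[\frac12,1]$ and $z_n=1$, and with $y_i\in[0,1]$ and $z_i\in[0,2]$ for $i<n$. It satisfies (A1), (B1) and (B2). With $t=1/x$,

$$t\cdot\big(x,\ 1,\ y_n,\ (z_i)_{i<n},\ (y_i)_{i<n}\big)=\big(1,\ t,\ t^2,\ (y_i)_{i<n},\ (ty_i)_{i<n}\big).$$

The two convex hulls are thus sections of the same convex cone. Homogenizing a formulation of a compact convex set gives a formulation of the cone over it, at the cost of one linear inequality. Theorem 4.3 now applies. $\square$

We close by showing that (7) cannot be improved.

**Theorem 4.6.** *Let $T$ be the set of Example 3.4, and let $p_1,\dots,p_N\ge2$ be integers. Then $\operatorname{conv}(T)$ has a formulation with linear constraints and linear matrix inequalities of orders $p_1,\dots,p_N$ if and only if*

$$\sum_{r=1}^N2^{p_r-2}\ge2^{n-1}.$$

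*In particular, for $2\le p\le n+1$, the least number of matrix inequalities of order $p$ that suffices is exactly $2^{n+1-p}$.*

*Proof.* The set $T$ satisfies (A1), (B1) and (B2), so the condition is necessary by Theorem 4.3.

For sufficiency, let $k_r=\min\{p_r-2,n-1\}$, and order the indices so that $k_1\ge\dots\ge k_N$. We still have $\sum_r2^{k_r}\ge2^{n-1}$. List $\{0,1\}^{n-1}$ lexicographically, and cut the list into consecutive blocks of lengths $2^{k_1},2^{k_2},\dots$ until it is exhausted. Each block starts at a multiple of its length, so it is a subcube $C_r$ of dimension $k_r$.

Apply Proposition 3.2 to the cells $[1,2]\times(C_r\times\{0\})$. Since $w_i(1)=0$ for all $i$, the matrix inequality of cell $r$ has order $k_r+2\le p_r$. Padding with zero rows and columns gives the prescribed orders. $\square$

**Example 4.7.** For $n=21$, the set $T$ has 43 variables. Besides linear constraints, its convex hull can be described with one matrix inequality of order $22$, with $1{,}024$ matrix inequalities of order $12$, or with $1{,}048{,}576$ three-dimensional second-order cones. None of these counts can be lowered, and the last cannot be lowered by also allowing exponential and three-dimensional power cones.

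## 5 Conclusion

We have described the joint convex hull of bounded bilinear terms that share a positive variable, using a semidefinite formulation of polynomial size. Under Assumptions (A1), (B1) and (B2), which require a bound on only one product, second-order cone formulations of the same set are exponentially large. For the instances of Example 3.4, one inequality characterizes all lists of matrix orders that suffice.

The results have two limitations. First, the lower bound concerns exact formulations. It does not exclude small approximations. For example, restricting $x$ to a grid gives a polyhedral inner approximation with $O(n)$ constraints per grid point. Second, the compact formulation is proved only for bilinear terms with one common variable. It uses the facts that valid inequalities become quadratic in $x$ after scaling, and that the coefficient of each $\theta_i$ changes sign at most once. We do not know whether compact semidefinite formulations exist for several of the polynomial terms of [18] with a common variable, or for bounded products with two common variables.

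## References

[1] F. A. Al-Khayyal and J. E. Falk. Jointly constrained biconvex programming. *Mathematics of Operations Research*, 8:273–286, 1983.

[2] K. M. Anstreicher, S. Burer, and K. Park. Convex hull representations for bounded products of variables. *Journal of Global Optimization*, 80:757–778, 2021.

[3] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3:128–151, 2019.

[4] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[5] P. Belotti, A. J. Miller, and M. Namazifar. Valid inequalities and convex hulls for multilinear functions. *Electronic Notes in Discrete Mathematics*, 36:805–812, 2010.

[6] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[7] S. Burer and K. Natarajan. On the semidefinite representability of continuous quadratic submodular minimization with applications to moment problems. Preprint, 2025.

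[8] S. S. Dey and A. Khajavirad. A second-order cone representable class of nonconvex quadratic programs. Preprint, 2025.

[9] S. S. Dey, B. Kocuk, and A. Santana. Convexifications of rank-one-based substructures in QCQPs and applications to the pooling problem. *Journal of Global Optimization*, 77:227–272, 2020.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

[12] H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[14] A. Khajavirad. Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545, 2026.

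[15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pages 567–576, 2015.

[16] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[17] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I—Convex underestimating problems. *Mathematical Programming*, 10:147–175, 1976.

[18] T. T. Nguyen, J.-P. P. Richard, and M. Tawarmalani. Deriving the convex hull of a polynomial partitioning set through lifting and projection. Manuscript. Journal version: Deriving convex hulls through lifting and projection, *Mathematical Programming*, 169:377–415, 2018.

[19] H.-J. Oh and B. Yang. On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116, 2026.

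[20] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[21] A. Santana and S. S. Dey. The convex hull of a quadratic constraint over a polytope. *SIAM Journal on Optimization*, 30:2983–2997, 2020.

[22] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30:1033–1047, 2020.

[23] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2:26–44, 2018.

[24] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

[25] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.
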